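\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\numberwithin{equation}{section}

\title{\bf Doubly Exponential Gradient Growth in Inexact Gradient Descent\\
with Applications to Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

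\noindent
{\small{\bf Abstract}. The paper studies how much the gradient norm can increase when the gradient method with stepsize $1/L$ is applied, with worst-case errors, to a convex function on $\R^n$ whose gradient is $L$-Lipschitzian. We compare three error rules used by Khanh, Mordukhovich and Tran. Under a fixed relative error $\nu\in(0,1/2)$, the largest growth factor is finite but doubly exponential in $n$. For $\nu\le1/3$ and $n$ large in terms of $\nu$, its double logarithm lies between constant multiples of $\nu^4n$ and $\nu^4n\ln(1/\nu)$. Consequently, for fixed $\nu$, the worst-case gradient rate at the $N$th iterate becomes polynomially slower than the exact one in dimension of order $\ln\ln N$, and in no dimension of smaller order. For scaling factors $\mu>2$, the nonincreasing tolerances of the inexact gradient descent method (IGD) reduce the growth factor to $\exp(\Theta(n))$, while the stopping test of the associated augmented Lagrangian method (GIALM) makes it independent of the dimension. We deduce that, if the dual optimal value is finite, all primal accumulation points of GIALM are optimal even when the multipliers are unbounded.}

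\section{Introduction}\label{sec:intro}

This paper concerns the limits of the convergence theory for gradient methods with errors. Consider the problem
\begin{equation}\label{problem}
{\rm minimize}\quad f(x)\quad\text{over }\;x\in\R^n,
\end{equation}
where $f$ is convex and $\nabla f$ is Lipschitz continuous with constant $L>0$, and the iterations
\begin{equation}\label{run}
x^{k+1}=x^k-\frac1L g^k,\qquad \norm{g^k-\nabla f(x^k)}\le\nu\norm{g^k}.
\end{equation}
For $\nu=0$, the sequence $\{\norm{\nabla f(x^k)}\}$ is nonincreasing. This fact turns estimates for the best iterate into estimates for the last one. In augmented Lagrangian methods, where the gradient is the constraint violation, it means that progress toward feasibility is never lost. We ask what remains of this property for $\nu>0$.

Relative errors were studied by Polyak \cite{polyak} and Carter \cite{carter}, and tight rates for strongly convex functions were found by de Klerk, Glineur and Taylor \cite{kgt}. For convex functions, Vernimmen and Glineur \cite[Theorem~3.1]{vg} bounded the {\em smallest} squared gradient norm among $N$ iterates by a multiple of $L(f(x^1)-\inf f)/N$. The worst case of a single step is analyzed in \cite{vg,zhao}. Khanh, Mordukhovich and Tran \cite{kmt} obtained convergence results for \eqref{run} with $\nu<1/2$ without assuming convexity, including rates under the Kurdyka-\L ojasiewicz (KL) property. They then passed these results along a chain of reductions. Their {\em inexact gradient descent} (IGD) method enforces \eqref{run} by nonincreasing tolerances. Their {\em inexact proximal point method} (GIPPM) is IGD for a Moreau envelope, and their {\em inexact augmented Lagrangian method} (GIALM) is an instance of GIPPM for the dual problem.

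We show that the three error rules in this chain behave very differently. Let $\Gamma_n(\nu)$ be the supremum of $\norm{\nabla f(x^N)}/\norm{\nabla f(x^1)}$ over all $N$, all problems \eqref{problem}, and all iterations \eqref{run}. Our main result says that, with absolute constants $c,C>0$,
\begin{equation}\label{main}
c\,\nu^4n\le\ln\ln\Gamma_n(\nu)\le C\,\nu^4n\ln\frac1\nu
\quad\text{whenever }\;0<\nu\le\frac13\;\text{ and }\;n\ge C\nu^{-4}\ln\frac1\nu.
\end{equation}
The growth is doubly exponential in $n$ for each fixed $\nu\in(1/3,1/2)$ as well. The lower estimate comes from convex piecewise quadratic functions that attain their minima. For fixed $\nu\in(0,1/2)$, we derive two consequences:
\begin{itemize}
\item The best-iterate estimate above fails at the last iterate by a positive power of $N$ already in dimension $\mathcal{O}(\ln\ln N)$. It holds there up to a factor $N^{o(1)}$ in dimension $o(\ln\ln N)$.
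\item For convex functions on a fixed space $\R^n$ with KL exponent $q\in(1/2,1)$, the gradient rate $\mathcal{O}(k^{-\frac{1-q}{2q-1}})$ of \cite[Theorem~3.2]{kmt} improves to the optimal rate $\mathcal{O}(k^{-\frac{q}{2q-1}})$.
\end{itemize}
For the specific algorithms of \cite{kmt} with scaling factor $\mu>2$, we prove the following:
\begin{itemize}
\item The worst-case growth factor of IGD and GIPPM is $\exp(\Theta(n))$. Thus the rule that tolerances never increase removes exactly one exponential.
\item The growth factor of the constraint violation in GIALM is bounded in terms of $\mu$ alone. As a result, the boundedness of the multipliers assumed in \cite[Theorem~4.8(i)]{kmt} is not needed when the dual optimal value is finite.
\end{itemize}

We are not aware of earlier published estimates of $\Gamma_n(\nu)$ in terms of the dimension, but several of our tools are known. The examples combine the interpolation inequalities of \cite{thg} with random coding in the spirit of Shannon \cite{shannon}. Maxima of affine functions were used in \cite{harvey} to spoil the last iterate of the subgradient method. Our upper estimate adapts the polynomial method for spherical codes \cite{dgs,kl}, in its spectral form \cite{bn}, to a one-sided packing condition similar to the convexified packing of \cite{amst}. We do not close the logarithmic gap in \eqref{main}. Remark~\ref{rem codes} relates it to the corresponding gap for spherical codes.

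Section~\ref{sec:prelim} collects the definitions and the results quoted from the literature. Section~\ref{sec:relative} proves \eqref{main} and its consequences. Section~\ref{sec:methods} treats IGD, GIPPM, and GIALM.

\section{Preliminaries and Discussions}\label{sec:prelim}

All norms are Euclidean, $\N:=\{1,2,\ldots\}$, and $t_+:=\max\{t,0\}$. Throughout the paper, $f$ is convex with an $L$-Lipschitzian gradient.

\begin{Definition}\label{def run}
A sequence $x^1,\ldots,x^N$ is a {\em $\nu$-run} for $f$ if \eqref{run} holds for all $k<N$ with some vectors $g^k$. The {\em growth factor} $\Gamma_n(\nu)$ is the supremum of $\norm{\nabla f(x^N)}/\norm{\nabla f(x^1)}$ over all $f$ on $\R^n$ and all $\nu$-runs for $f$ with $\nabla f(x^1)\ne0$.
\end{Definition}

A tail of a run is again a run, so $\Gamma_n(\nu)$ bounds the growth between any two iterates. Dividing $f$ and $g^k$ by $L$, we may assume that $L=1$. Passing to $t^2f(\cdot/t)$, we may also multiply all iterates and gradients by any $t>0$. We use the standard inequality \cite[Theorem~2.1.5]{nesterov}
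\begin{equation}\label{interp}
f(x)\ge f(y)+\ip{\nabla f(y),x-y}+\frac1{2L}\norm{\nabla f(x)-\nabla f(y)}^2,\qquad x,y\in\R^n.
\end{equation}
For $\nu<1/2$, the triangle inequality and the descent lemma give, as in the proof of \cite[Theorem~3.2]{kmt},
\begin{equation}\label{descent}
(1-\nu)\norm{g^k}\le\norm{\nabla f(x^k)}\le(1+\nu)\norm{g^k},\qquad
f(x^k)-f(x^{k+1})\ge\frac{1-2\nu}{2L}\norm{g^k}^2.
\end{equation}

\begin{Remark}
If $1/2<\nu<1$, then $\Gamma_1(\nu)=\infty$. Indeed, for $f(x)=x^2/2$ and $g^k=x^k/(1-\nu)$ we get $x^{k+1}=-\frac{\nu}{1-\nu}x^k$. The endpoint $\nu=1/2$ is not considered here. Note also that an error of at most $\nu\norm{g^k}$ is at most $\frac{\nu}{1-\nu}\norm{\nabla f(x^k)}$, and the same is true with $g^k$ and $\nabla f(x^k)$ interchanged. Hence, for small $\nu$, estimate \eqref{main} also covers errors measured relative to the exact gradient as in \cite{polyak,vg}.
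\end{Remark}

For a proper, lower semicontinuous (l.s.c.), convex function $\psi$ and $\lambda>0$, the {\em Moreau envelope} is
\[
e_\lambda\psi(x):=\min_z\Big\{\psi(z)+\frac1{2\lambda}\norm{z-x}^2\Big\}.
\]
It is convex with a $\lambda^{-1}$-Lipschitzian gradient, and it has the same infimum and minimizers as $\psi$. Moreover (see \cite{bc}),
\begin{equation}\label{moreau}
p\in\partial\psi(x-\lambda p)\;\Longrightarrow\;\nabla e_\lambda\psi(x)=p\;\text{ and }\;e_\lambda\psi(x)=\psi(x-\lambda p)+\frac\lambda2\norm{p}^2.
\end{equation}

Next we recall some harmonic analysis on the unit sphere of $\R^n$, $n\ge3$. A polynomial $K$ is {\em positive definite} if the matrix $(K(\ip{q_i,q_j}))_{i,j}$ is positive semidefinite for every finite family of unit vectors $q_i\in\R^n$. By Schur's product theorem, this property is preserved under multiplication. Let $P_0=1,P_1,\ldots$ be the orthonormal polynomials, with positive leading coefficients, for the distribution of one coordinate of a uniformly random unit vector. The following facts about these Gegenbauer polynomials are classical; see \cite{dgs,kl,schoenberg}.

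\begin{Proposition}\label{gegenbauer}
A polynomial is positive definite if and only if its coefficients in the basis $\{P_k\}$ are nonnegative. The number $P_k(1)$ is positive, and $P_k(1)^2$ is the dimension of the space of spherical harmonics of degree $k$. In particular, $P_{k-1}(1)^2+P_k(1)^2\le\binom{n+k}{k}$. Finally, with $P_{-1}:=0$ and $a_0:=0$, we have
\[
tP_k(t)=a_{k+1}P_{k+1}(t)+a_kP_{k-1}(t),\quad\text{where }\;a_k=\sqrt{\frac{k(k+n-3)}{(2k+n-2)(2k+n-4)}}\;\text{ for }\;k\ge1.
\]
\end{Proposition}

The last tool is needed only in Subsection~\ref{sub:igd}.

\begin{Proposition}\label{assouad}
There are $n_0\in\N$, $\alpha,C_0>0$, and a curve $\omega$ from $\R$ to the unit sphere of $\R^{n_0}$ such that $\ip{\omega(t),\omega(s)}\ge0$ for all $t,s$ and
\[
4\alpha|t-s|\le\norm{\omega(t)-\omega(s)}^2\le C_0|t-s|\quad\text{whenever }\;|t-s|\le2.
\]
\end{Proposition}
\begin{proof}
Assouad's theorem \cite{assouad} says that a doubling metric space, endowed with the square root of its metric, has a bi-Lipschitz embedding into a Euclidean space. Apply it to the circle $\R/4\mathbb{Z}$, and let the image lie in the ball of radius $R$ about the origin. Then compose the embedding with $z\mapsto(z,R)/\norm{(z,R)}$. This mapping is bi-Lipschitz on the ball, and its values there have nonnegative inner products.
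\end{proof}

\section{Gradient Growth under Relative Errors}\label{sec:relative}

The first subsection constructs runs with doubly exponential growth. The second one shows that no faster growth is possible and derives the convergence rates. We take $L=1$ in all the proofs of this section.

\subsection{Construction of Examples and Lower Estimate}

Our runs consist of phases. During phase $i$, the exact gradient equals $p_i$ and the inexact one equals $g_i$. The next lemma gives conditions under which such data come from a convex function.

\begin{Lemma}\label{realization}
Given $p_0,\ldots,p_M,g_0,\ldots,g_M\in\R^n$, put $\Delta_{ij}:=\ip{p_i-p_j,g_i}$ and assume that
\begin{equation}\label{cond a}
\Delta_{ij}\ge\norm{p_i-p_{i+1}}^2\;\text{ and }\;\Delta_{i+1,i}<0\quad\text{for }\;0\le i<j\le M.
\end{equation}
Then there are $\ell_1,\ldots,\ell_M\in\N$ such that, whenever $j\ge i+2$,
\begin{equation}\label{cond b}
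\ell_{j-1}\Delta_{j-1,j}\ge\norm{p_i-p_j}^2,\qquad
\ell_{i+1}|\Delta_{i+1,i}|\ge\sum_{m=i+2}^{j}\ell_m(\Delta_{mi})_++\frac12\norm{p_i-p_j}^2.
\end{equation}
For any such numbers and any $\ell_0\in\N$, there are a convex piecewise affine function $\psi$ and points $x^1,\ldots,x^N$ with $x^{k+1}=x^k-g^k$ that have the following properties. The points form consecutive phases $i=0,\ldots,M$ of sizes $\ell_i$. In phase $i$, we have $g^k=g_i$ and $\nabla f(x^k)=p_i$, where $f:=e_1\psi$. The function $f$ attains its minimum, and
\begin{equation}\label{gap}
f(x^1)-\min f\le\sum_{i=0}^M\ell_i|\ip{p_i,g_i}|+\frac12\max_i\norm{p_i}^2.
\end{equation}
\end{Lemma}
\begin{proof}
It follows from \eqref{cond a} that $p_i\ne p_{i+1}$, and hence $\Delta_{i,i+1}>0$. Therefore, \eqref{cond b} is achieved by choosing $\ell_M,\ell_{M-1},\ldots,\ell_1$ sufficiently large in this order.

Put $y_0:=0$ and $y_{i+1}:=y_i-\ell_ig_i$. Phase $i$ consists of the points $y_i-tg_i$ with $t=0,\ldots,\ell_i-1$. Define affine functions $A_i$ with gradients $p_i$ by $A_0(x):=\ip{p_0,x}$ and
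\begin{equation}\label{affine}
A_m(x)-A_{m+1}(x)=\ip{p_m-p_{m+1},x-y_{m+1}}-\frac12\norm{p_m-p_{m+1}}^2.
\end{equation}
We claim that
\begin{equation}\label{active}
A_i(x)-A_j(x)\ge\frac12\norm{p_i-p_j}^2\quad\text{for all $i,j$ and all $x$ in phase $i$}.
\end{equation}
Fix $i<j$. Summing \eqref{affine} over $m=i,\ldots,j-1$ at the point $x=y_i-tg_i$ of phase $i$ and using \eqref{cond a}, we get
\begin{align*}
A_i(x)-A_j(x)&=(\ell_i-t)\Delta_{ij}+\sum_{m=i+1}^{j-1}\ell_m\Delta_{mj}-\frac12\sum_{m=i}^{j-1}\norm{p_m-p_{m+1}}^2\\
&\ge\frac12\Delta_{ij}+\frac12\sum_{m=i+1}^{j-1}\ell_m\Delta_{mj}.
\end{align*}
The same summation at the point $x=y_j-tg_j$ of phase $j$ gives
\[
A_j(x)-A_i(x)=\frac12\sum_{m=i}^{j-1}\norm{p_m-p_{m+1}}^2-\sum_{m=i+1}^{j-1}\ell_m\Delta_{mi}-t\Delta_{ji}.
\]
Both expressions are at least $\frac12\norm{p_i-p_j}^2$, by \eqref{cond a} if $j=i+1$ and by \eqref{cond b} if $j\ge i+2$. This proves \eqref{active}.

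Let $\bar c$ be the least value of $A_i(x)-\frac12\norm{p_i}^2$ over all $i$ and all $x$ in phase $i$, and define
\[
\psi(z):=\max\Big\{\bar c,\;\max_j\Big(A_j(z)+\frac12\norm{p_j}^2\Big)\Big\}.
\]
Take $x$ in phase $i$. At $z=x-p_i$, the piece with index $j$ has the value $A_j(x)+\frac12\norm{p_i-p_j}^2-\frac12\norm{p_i}^2$. By \eqref{active} and the choice of $\bar c$, the piece with index $i$ is active. Thus \eqref{moreau} yields $\nabla f(x)=p_i$ and $f(x)=A_i(x)$.

The function $\psi$ is piecewise affine and bounded below by $\bar c$, so both $\psi$ and $f$ attain their minimum. Finally, $\bar c=f(x^k)-\frac12\norm{\nabla f(x^k)}^2$ for some $k$. Summing the convexity inequalities $f(x^l)-f(x^{l+1})\le\ip{\nabla f(x^l),g^l}$ over $l<k$ gives \eqref{gap}.
\end{proof}

The idea of the main construction is as follows. The gradient rotates slowly and gains a little length in each phase. By \eqref{cond a}, a gradient that is much longer than $p_i$ must make an almost right or obtuse angle with $g_i$. We achieve this by tilting all the exact gradients slightly toward a fixed vector and all the inexact ones slightly away from it. It is then enough for distant gradients to be nearly orthogonal, and $\R^n$ has room for exponentially many such directions.

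\begin{Theorem}\label{theo lower}
Let $0<\nu<1/2$ and $n\ge48\nu^{-2}$, and let $M,N\in\N$ satisfy
\[
M\le\exp(\nu^4n/1152)\quad\text{and}\quad N\ge12\nu^{-2}32^M.
\]
Then there are a convex piecewise affine function $\psi$ on $\R^n$ attaining its minimum and a $\nu$-run $x^1,\ldots,x^N$ for $f=e_1\psi$ such that
\begin{equation}\label{lower}
\norm{\nabla f(x^N)}\ge\exp\Big(\frac{\nu^2M}{24}\Big)\norm{\nabla f(x^1)}>0,\qquad
f(x^1)-\min f\le2N\norm{\nabla f(x^1)}^2.
\end{equation}
In particular,
\begin{equation}\label{lower gamma}
\Gamma_n(\nu)\ge\exp\Big(\frac{\nu^2}{48}\exp\Big(\frac{\nu^4n}{1152}\Big)\Big).
\end{equation}
\end{Theorem}
\begin{proof}
Put $T:=\lceil12\nu^{-2}\rceil-9$ and $\rho:=1+\frac1{2T}$. Then $T\ge40$ and $T+8<12\nu^{-2}$. It follows that $\ln\rho\ge\frac1{2T+1}\ge\frac{\nu^2}{24}$ and $d:=n-1-2T\ge n/2$.

{\em Step 1: choice of directions.} Fix a unit vector $\bar v$. Choose $v_{-1},v_0,\ldots,v_{M+T}$ successively, each uniformly among the unit vectors orthogonal to $\bar v$ and to the (at most) $2T$ vectors immediately preceding it. For $0\le i\le M$, define
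\[
w_i:=\sum_{l=i}^{i+T-1}v_l,\qquad \hat p_i:=w_i+\bar v,\qquad \hat g_i:=w_i-\bar v+2(v_{i-1}-v_{i+T}).
\]
Orthogonality gives
\begin{equation}\label{norms}
\norm{\hat p_i}^2=T+1,\quad\norm{\hat g_i}^2=T+9,\quad\norm{\hat g_i-\hat p_i}^2=12\le\nu^2\norm{\hat g_i}^2,\quad\ip{\hat g_i,\hat p_i}=T-1,
\end{equation}
\begin{equation}\label{near}
\ip{\hat g_i,\hat p_{i+r}}=T-r-3,\qquad\ip{\hat g_i,\hat p_{i-r}}=T-r+1\qquad\text{for }\;1\le r\le T.
\end{equation}
Let us show that, with positive probability,
\begin{equation}\label{far}
\ip{\hat g_i,\hat p_j}\le0\quad\text{whenever }\;j>i+T.
\end{equation}
If $v$ is uniform on the unit sphere of a subspace of dimension at least $d$, then $\mathbb{E}\ip{a,v}^{2m}\le(2m-1)!!\,\norm{a}^{2m}d^{-m}$ and the odd moments vanish. Hence $\mathbb{E}\exp(t\ip{a,v})\le\exp(t^2\norm{a}^2/(2d))$. For $j>i+T$, the vector $a:=\hat g_i+\bar v$ is determined before $v_j$ is chosen, and $\norm{a}^2=T+8$. Successive conditioning gives
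\[
\mathbb{E}\exp(t\ip{a,w_j})\le\exp\Big(\frac{t^2T(T+8)}{2d}\Big).
\]
Since $\ip{\hat g_i,\hat p_j}=\ip{a,w_j}-1$, Markov's inequality with $t=d/(T(T+8))$ yields
\[
\mathbb{P}\big(\ip{\hat g_i,\hat p_j}>0\big)\le\exp\Big(-\frac{d}{2T(T+8)}\Big)<\exp\Big(-\frac{\nu^4n}{576}\Big)\le M^{-2}.
\]
There are at most $M^2$ pairs $i<j$, so we can fix vectors satisfying \eqref{far}.

{\em Step 2: verification of \eqref{cond a}.} Set $p_i:=\rho^i\hat p_i$ and $g_i:=\rho^i\hat g_i$. For $1\le r\le T$, we have $\rho^{-r}\ge1-\frac r{2T}$, and therefore
\[
T-r-3\le\Big(T-\frac72\Big)\Big(1-\frac r{2T}\Big)\le\Big(T-\frac72\Big)\rho^{-r}.
\]
Together with \eqref{norms}--\eqref{far}, this shows that for all $j>i$,
\begin{equation}\label{forward}
\Delta_{ij}=\rho^{2i}\big(T-1-\rho^{j-i}\ip{\hat g_i,\hat p_j}\big)\ge\frac52\rho^{2i}\ge\rho^{2i}\big(1+\rho^2+T(\rho-1)^2\big)=\norm{p_i-p_{i+1}}^2.
\end{equation}
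In the opposite direction, \eqref{near} gives for $1\le r\le T$ that
\[
\rho^{-2m}\Delta_{m,m-r}\le T-1-\Big(1-\frac r{2T}\Big)(T-r+1)\le\frac{3r}2-2.
\]
For $r>T$, we have $\rho^{-r}\le2/3$ and $\norm{\hat g_m}\norm{\hat p_{m-r}}\le T+5$, so $\rho^{-2m}\Delta_{m,m-r}\le T-1+\frac23(T+5)\le2r$. Thus
\begin{equation}\label{backward}
\Delta_{m,m-1}\le-\frac12\rho^{2m}\quad\text{and}\quad\Delta_{m,m-r}\le2r\rho^{2m}\;\text{ for }\;r\ge2.
\end{equation}
In particular, \eqref{cond a} holds.

{\em Step 3: sizes of the phases.} For $1\le m\le M$, put $\ell_m:=8(T+1)32^{M-m}$ and $W_m:=\ell_m\rho^{2m}$. Then $W_{m+1}\le W_m/30$, because $\rho^2\le32/30$. For $i<j$, we have $\norm{p_i-p_j}^2\le4(T+1)\rho^{2j}\le W_j/2$. The first inequality in \eqref{cond b} now follows from \eqref{forward}. The second one follows from \eqref{backward}, since
\[
\sum_{m=i+2}^{j}\ell_m(\Delta_{mi})_++\frac12\norm{p_i-p_j}^2\le W_{i+1}\Big(\sum_{r\ge2}2r\,30^{1-r}+\frac14\Big)\le\frac{W_{i+1}}2\le\ell_{i+1}|\Delta_{i+1,i}|.
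\]
Furthermore, $\sum_{m\ge1}\ell_m\le\sum_{m\ge1}W_m\le\frac8{29}(T+1)32^M\le N/2$. We may therefore apply Lemma~\ref{realization} with $\ell_0:=N-\sum_{m\ge1}\ell_m$.

The resulting sequence is a $\nu$-run by \eqref{norms}, and its gradient norm grows by the factor $\rho^M\ge\exp(\nu^2M/24)$. By \eqref{gap},
\[
f(x^1)-\min f\le(T+1)\Big(\ell_0+\sum_{m\ge1}W_m+\rho^{2M}\Big)\le2N(T+1)=2N\norm{p_0}^2.
\]
This proves \eqref{lower}. The choice $M=\lfloor\exp(\nu^4n/1152)\rfloor$ gives \eqref{lower gamma}.
\end{proof}

\subsection{Upper Estimate and Convergence Rates}

We now show that every run with large growth contains a configuration like the one constructed above. Given a run, write $p^k:=\nabla f(x^k)$. Call an index $k<N$ a {\em record} if $0<\norm{p^k}<\norm{p^l}$ for all $l=k+1,\ldots,N$. Define
\[
\sigma(\nu):=1-\frac{25}2\nu^2\;\text{ if }\;0<\nu\le\frac1{10},\qquad\sigma(\nu):=\frac{1-2\nu}3\;\text{ if }\;\frac1{10}<\nu<\frac12.
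\]

\begin{Lemma}\label{records}
Let $0<\nu<1/2$ and $\sigma:=\sigma(\nu)$. If the index $1$ is a record of a $\nu$-run, then there is a unit vector $u$ such that
\[
\ip{u,p^1}\ge\sigma\norm{p^1}\quad\text{and}\quad\ip{u,p^l}\le\sigma^{-1}\norm{p^1}\;\text{ for every record }\;l>1.
\]
\end{Lemma}
\begin{proof}
We first find points $z^k$ and numbers $\varphi_k$ satisfying
\begin{align}
\varphi_k-\varphi_l&\ge\ip{p^l,z^k-z^l}+\frac14\norm{p^k-p^l}^2&&\text{for all }k,l,\label{z convex}\\
\varphi_k-\varphi_{k+1}&\ge\sigma\min\{\norm{p^k},\norm{p^{k+1}}\}\norm{z^k-z^{k+1}}&&\text{for }k<N.\label{z descent}
\end{align}
If $\nu>1/10$, take $z^k:=x^k$ and $\varphi_k:=f(x^k)$, and use \eqref{interp} and \eqref{descent}.

If $\nu\le1/10$, take $z^k:=x^k-\frac12p^k$ and $\varphi_k:=f(x^k)-\frac14\norm{p^k}^2$. Then \eqref{z convex} is a rearrangement of \eqref{interp}. Fix $k$, and put $\xi:=g^k-p^k$, $s:=z^k-z^{k+1}$, and $\delta:=\frac12(p^{k+1}-p^k)$. We have $p^{k+1}-s=\delta-\xi$ and $2s-p^{k+1}=g^k+\xi$. The first identity and \eqref{z convex} give
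\[
\varphi_k-\varphi_{k+1}\ge\ip{p^{k+1},s}+\norm{\delta}^2\ge\frac12\big(\norm{p^{k+1}}^2+\norm{s}^2\big)-\norm{\xi}^2.
\]
The second identity gives
\[
\norm{\xi}^2\le\frac{\nu^2}{(1-\nu)^2}\norm{g^k+\xi}^2\le\frac{5\nu^2}{(1-\nu)^2}\big(\norm{p^{k+1}}^2+\norm{s}^2\big)\le\frac{25}4\nu^2\big(\norm{p^{k+1}}^2+\norm{s}^2\big).
\]
Hence $\varphi_k-\varphi_{k+1}\ge\sigma\norm{p^{k+1}}\norm{s}$, which proves \eqref{z descent}.

Since $p^1\ne p^N$, adding the two inequalities \eqref{z convex} for the indices $1$ and $N$ shows that $z^1\ne z^N$. Put $u:=(z^1-z^N)/\norm{z^1-z^N}$. Summation of \eqref{z descent} yields
\[
\varphi_l-\varphi_N\ge\sigma\norm{p^l}\norm{z^l-z^N}\quad\text{for every record }l.
\]
Taking $l=1$ and using $\varphi_1-\varphi_N\le\ip{p^1,z^1-z^N}$, we get the first assertion. For a record $l>1$, we have $\varphi_1\ge\varphi_l$, and so
\begin{align*}
\ip{p^l,z^1-z^N}&=\ip{p^l,z^1-z^l}+\ip{p^l,z^l-z^N}\le(\varphi_1-\varphi_l)+\sigma^{-1}(\varphi_l-\varphi_N)\\
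&\le\sigma^{-1}(\varphi_1-\varphi_N)\le\sigma^{-1}\norm{p^1}\norm{z^1-z^N}.
\end{align*}
This is the second assertion.
\end{proof}

The next lemma counts the configurations that arise in this way. Its hypotheses directly give only $\ip{q_i,q_j}=\mathcal{O}(\gamma)$, for which the bound of \cite{kl} has the exponent $\gamma^2n\ln(1/\gamma)$. To reach the fourth power, we must use inequalities that are available only for $i<j$. They cannot be symmetrized, so we apply them to adjacent dyadic blocks.

\begin{Lemma}\label{ordered}
Let $n\ge3$ and $0<\gamma\le1/8$. Suppose that $M$ pairs of unit vectors $u_i,q_i\in\R^n$ satisfy
\[
\norm{u_i-q_i}\le\gamma\;\text{ for all }i,\qquad\ip{u_i,q_j}\le\gamma^2\;\text{ for }\;i<j.
\]
Then $M\le\gamma^{-4}\binom{n+k}{k}^2$, where $k:=\lceil1536\gamma^4n\rceil$.
\end{Lemma}
\begin{proof}
Since $1\le k\le n$, Proposition~\ref{gegenbauer} gives $a_k\ge\sqrt{k/(6n)}\ge16\gamma^2$. Put $K:=P_{k-1}+P_k$, $\Psi:=K^2/K(1)^2$, and $D:=\binom{n+k}{k}$. The recurrence shows that
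\[
(t-a_k)K(t)=a_{k-1}P_{k-2}(t)+a_{k+1}P_{k+1}(t).
\]
Hence both $\Psi$ and $(t-16\gamma^2)\Psi(t)$ are positive definite. The coefficient of $P_0$ in $\Psi$ is $2/K(1)^2\ge1/D$, so $\Psi-1/D$ is positive definite as well. In addition, $\Psi\ge0$ and $\Psi(1)=1$.

Choose unit vectors $\Phi_i$ in some Euclidean space with $\ip{\Phi_i,\Phi_j}=\Psi(\ip{q_i,q_j})$. For a set $I$ of indices, define
\[
\Phi_I:=\sum_{i\in I}\Phi_i,\qquad Q_I:=\sum_{i\in I}q_i\otimes\Phi_i,\qquad U_I:=\sum_{i\in I}u_i\otimes\Phi_i.
\]
The positive definiteness established above gives
\begin{equation}\label{kernel lower}
\norm{Q_I}^2\ge16\gamma^2\norm{\Phi_I}^2\ge16\gamma^2|I|^2/D.
\end{equation}
Since $\ip{\Phi_i,\Phi_j}\ge0$, we also have
\[
\norm{U_I-Q_I}^2=\sum_{i,j\in I}\ip{u_i-q_i,u_j-q_j}\ip{\Phi_i,\Phi_j}\le\gamma^2\norm{\Phi_I}^2\le\frac1{16}\norm{Q_I}^2.
\]
If every index of $I$ precedes every index of $J$, then for the same reason
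\[
\ip{U_I,Q_J}\le\gamma^2\ip{\Phi_I,\Phi_J}\le\frac1{16}\norm{Q_I}\norm{Q_J}.
\]
The last two estimates imply that $\ip{Q_I,Q_J}\le\frac5{16}\norm{Q_I}\norm{Q_J}$. Therefore,
\[
\norm{Q_{I\cup J}}^2\le\frac{21}{16}\big(\norm{Q_I}^2+\norm{Q_J}^2\big)\le\sqrt2\big(\norm{Q_I}^2+\norm{Q_J}^2\big).
\]
By induction, $\norm{Q_I}^2\le|I|^{3/2}$ whenever $|I|$ is a power of two. Take such a set with $|I|>M/2$. Then \eqref{kernel lower} gives $|I|\le D^2/(256\gamma^4)$, which proves the lemma.
\end{proof}

\begin{Theorem}\label{theo upper}
There is an absolute constant $C>0$ such that, for all $n\in\N$ and $0<\nu<1/2$,
\begin{equation}\label{upper}
\ln\Gamma_n(\nu)\le\exp\Big(C(1+\nu^4n)\ln\frac1{\nu(1-2\nu)}\Big).
\end{equation}
\end{Theorem}
\begin{proof}
Since $\Gamma_n(\nu)$ is nondecreasing in $n$, we may assume that $n\ge3$. Take a $\nu$-run with $\norm{p^1}=1$ and a number $B>3$. Let $M$ be the number of integers $i\ge0$ with $B^i<\norm{p^N}$, so that $\norm{p^N}\le B^M$. For $0\le i<M$, let $k_i$ be the last index with $\norm{p^{k_i}}\le B^i$. By \eqref{descent}, we have $\norm{p^{k+1}}\le\norm{p^k}+\norm{g^k}\le3\norm{p^k}$. Thus
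\begin{equation}\label{levels}
k_0<k_1<\cdots<k_{M-1}\;\text{ are records, and }\;B^i/3<\norm{p^{k_i}}\le B^i.
\end{equation}
Put $q_i:=p^{k_i}/\norm{p^{k_i}}$ and $\sigma:=\sigma(\nu)$. Lemma~\ref{records}, applied to the tail starting at $k_i$, gives a unit vector $u_i$ with
\begin{equation}\label{config}
\ip{u_i,q_i}\ge\sigma\quad\text{and}\quad\ip{u_i,q_j}\le3\sigma^{-1}B^{i-j}\;\text{ for }\;j>i.
\end{equation}

{\em Case 1: $\nu\le1/40$.} Choose $B:=\nu^{-2}$ and $\gamma:=5\nu$. Then $\norm{u_i-q_i}^2\le2(1-\sigma)=\gamma^2$ and $\ip{u_i,q_j}\le\gamma^2$ for $i<j$, so Lemma~\ref{ordered} applies. Its parameter $k$ satisfies $k\le1+10^6\nu^4n$ and $n/k\le\nu^{-4}$. Using $\ln\binom{n+k}{k}\le k+k\ln(1+n/k)$, we conclude that $\ln M$ is at most an absolute constant times $(1+\nu^4n)\ln(1/\nu)$.

{\em Case 2: $\nu>1/40$.} Choose $B:=6\sigma^{-2}$. Then \eqref{config} gives $\norm{q_i-q_j}\ge\ip{u_i,q_i-q_j}\ge\sigma/2$ for $i<j$. Comparing the volumes of balls, we get $M\le(1+4/\sigma)^n$. Here $\sigma\ge(1-2\nu)/3$ and $n\le40^4\nu^4n$.

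In both cases, \eqref{upper} follows from $\ln\norm{p^N}\le M\ln B$.
\end{proof}

Estimates \eqref{lower gamma} and \eqref{upper} together prove \eqref{main}. We turn to their consequences for the last iterate.

\begin{Corollary}\label{cor rates}
Fix $0<\nu<1/2$. The following assertions hold for the convex problem \eqref{problem}:
\begin{enumerate}[\bf(i)]
\item If $f$ is bounded below, then every $\nu$-run satisfies
\[
\norm{\nabla f(x^N)}^2\le\frac{5\,\Gamma_n(\nu)^2}{1-2\nu}\cdot\frac{L(f(x^1)-\inf f)}N,
\]
and $\Gamma_n(\nu)=N^{o(1)}$ when $N\to\infty$ with $n=o(\ln\ln N)$.
\item If $N\ge(20/\nu)^4$ and $n\ge1152\nu^{-4}\ln\ln N$, then there are $f$ on $\R^n$ and a $\nu$-run such that
\[
\norm{\nabla f(x^N)}^2\ge\frac{N^{\nu^2/84}}2\cdot\frac{L(f(x^1)-\min f)}N>0.
\]
\item Let an infinite sequence satisfying \eqref{run} converge to $\bar x$. Suppose that the KL inequality $\norm{\nabla f(x)}\ge c(f(x)-f(\bar x))^q$ holds for $x$ near $\bar x$ with $f(x)>f(\bar x)$, where $c>0$ and $q\in(1/2,1)$. Then $\norm{\nabla f(x^k)}=\mathcal{O}(k^{-\frac q{2q-1}})$, and this exponent cannot be improved.
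\end{enumerate}
\end{Corollary}
\begin{proof}
By \eqref{descent} and the inequality $\frac12\norm{p^N}^2\le f(x^N)-\inf f$, we have
\[
\sum_{k=1}^N\norm{p^k}^2\le\frac5{1-2\nu}\big(f(x^1)-\inf f\big).
\]
Each summand is at least $\norm{p^N}^2/\Gamma_n(\nu)^2$. If $n=o(\ln\ln N)$, then \eqref{upper} gives $\ln\Gamma_n(\nu)\le(\ln N)^{o(1)}$. This proves (i).

For (ii), put $M:=\lfloor\log_{32}(\nu^2N/12)\rfloor$. Since $\nu^2N/12\ge32\sqrt N$, we have $\frac17\ln N\le M\le\ln N$. Thus Theorem~\ref{theo lower} applies, and the assertion follows from \eqref{lower}.

In (iii), the convergence of the iterates gives $g^k\to0$, so $\bar x$ is a minimizer. We may assume that $\delta_k:=f(x^k)-f(\bar x)>0$ for all $k$. By \eqref{descent}, there is $c'>0$ with $\delta_k-\delta_{k+1}\ge c'\delta_k^{2q}$ for large $k$. As usual, the convexity of $t\mapsto t^{1-2q}$ yields $\delta_{k+1}^{1-2q}-\delta_k^{1-2q}\ge c'(2q-1)$, and hence $\delta_k=\mathcal{O}(k^{-\frac1{2q-1}})$. Now apply (i) to the run from $\lceil k/2\rceil$ to $k$. For optimality, let $f(x)=|x|^r$ near $0\in\R$ with $r=1/(1-q)>2$. Exact gradient descent from a small $x^1>0$ has $x^k$ of order $k^{-\frac1{r-2}}$, and so $f'(x^k)$ is of order $k^{-\frac q{2q-1}}$.
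\end{proof}

\section{Gradient Growth in Methods of Nonsmooth Convex Optimization}\label{sec:methods}

The algorithms of \cite{kmt} satisfy \eqref{run} with $\nu=1/\mu$, and each of them has some additional structure. In this section we determine how that structure affects the growth factor.

\subsection{Inexact Gradient Descent and Proximal Point Methods}\label{sub:igd}

We recall \cite[Algorithm~1]{kmt}, in which the search for $i_k$ starts from zero.

\begin{Algorithm}[IGD]\label{igd}
Take $x^1\in\R^n$, $\varepsilon_1>0$, $\theta\in(0,1)$, and $\mu>2$. At iteration $k$, try $i_k=0,1,\ldots$ in turn, each time computing some $g^k$ with $\norm{g^k-\nabla f(x^k)}\le\theta^{i_k}\varepsilon_k$, until $\norm{g^k}>\mu\theta^{i_k}\varepsilon_k$. Then put $x^{k+1}:=x^k-\frac1Lg^k$ and $\varepsilon_{k+1}:=\theta^{i_k}\varepsilon_k$.
\end{Algorithm}

GIPPM for a proper l.s.c.\ convex function $\psi$ coincides with Algorithm~\ref{igd} for $f=e_\lambda\psi$ and $L=1/\lambda$; see the proof of \cite[Theorem~4.3]{kmt}. Let $\Gamma_n^{\rm IGD}(\mu)$ be the supremum in Definition~\ref{def run} restricted to the runs of Algorithm~\ref{igd}. The errors in Theorem~\ref{theo lower} grow with the gradient, which this algorithm forbids. We therefore need a second construction. It uses the constants $n_0$ and $\alpha$ of Proposition~\ref{assouad}.

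\begin{Proposition}\label{codes}
Let $d,m\in\N$, $\beta\in[0,1)$, and $\varepsilon\in(0,1)$. Suppose that unit vectors $v_0,\ldots,v_m\in\R^d$ have pairwise inner products at most $\beta^2$. Then for $n\ge2n_0d+3$ there are a convex piecewise affine function $\psi$ on $\R^n$ and points $x^1,\ldots,x^N$ with $x^{k+1}=x^k-g^k$ such that $f:=e_1\psi$ satisfies
\[
\norm{g^k}\ge1,\qquad\norm{g^k-\nabla f(x^k)}\le2\beta\norm{g^k}+\varepsilon,\qquad
\frac{\norm{\nabla f(x^N)}}{\norm{\nabla f(x^1)}}\ge(1-\varepsilon)\exp(\alpha m).
\]
\end{Proposition}
\begin{proof}
Let $\tilde v_l\in\R^{2d}$ be $(v_l,0)$ for even $l$ and $(0,v_l)$ for odd $l$. Put $\chi(t):=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t):=0$ otherwise. For $t\in[0,m]$, define
\[
a(t):=\sum_{l=0}^m\chi(t-l)\tilde v_l,\qquad w(t):=a(t)\otimes\omega(t),\qquad\zeta^\pm(t):=\exp(\alpha t)\big(w(t),\pm\beta\big).
\]
The vectors $a(t)$ and $w(t)$ have unit length. Let $0\le t<s\le m$ and $r:=s-t$. If $r\le2$, then
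\[
\ip{w(t),w(s)}\le\ip{\omega(t),\omega(s)}\le1-2\alpha r\le\exp(-2\alpha r).
\]
If $r>2$, then $a(t)$ and $a(s)$ involve different indices, so $\ip{a(t),a(s)}\le\beta^2$ and $\ip{w(t),w(s)}\le\beta^2$. In both cases $\ip{w(t),w(s)}-\beta^2\le(1-\beta^2)\exp(-2\alpha r)$. Consequently,
\begin{equation}\label{zeta1}
\ip{\zeta^+(t)-\zeta^+(s),\zeta^-(t)}\ge(1-\beta^2)\big(1-\exp(-\alpha r)\big)\ge c_1r
\end{equation}
with some $c_1>0$ independent of $t$ and $s$. Since $a$ is Lipschitzian, Proposition~\ref{assouad} also gives $1-\ip{w(t),w(s)}=\frac12\norm{w(t)-w(s)}^2=\mathcal{O}(r)$. Hence there is $C_1>0$, independent of $t$ and $s$, with
\begin{equation}\label{zeta2}
\norm{\zeta^+(t)-\zeta^+(s)}^2\le C_1r,\qquad\ip{\zeta^+(s)-\zeta^+(t),\zeta^-(s)}\le C_1r.
\end{equation}

Put $C_2:=C_1+4$, fix an integer $J\ge4+2C_2/c_1$, and let $\phi:=2\pi/J$, $R:=C_2/(1-\cos\phi)$, and $\eta_i:=(\cos i\phi,\sin i\phi)$. For $M\in\N$ and $\tau:=m/M$, define
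\[
p_i:=\big(\zeta^+(i\tau),\sqrt\tau\,\eta_i\big),\qquad g_i:=\big(\zeta^-(i\tau),R\sqrt\tau\,\eta_{i-1}\big),\qquad0\le i\le M.
\]
Then $\norm{p_i-p_{i+1}}^2\le C_2\tau$. The last two coordinates contribute $R\tau[\cos\phi-\cos((j-i+1)\phi)]$ to $\Delta_{ij}$. This contribution is always at least $-C_2\tau$, and it equals $-C_2\tau$ for $j=i-1$. For $1\le j-i\le J-3$ it is at least $C_2\tau$, because $\cos\phi-\cos2\phi\ge1-\cos\phi$.

Since $c_1(J-2)\ge2C_2$, it follows from \eqref{zeta1} that $\Delta_{ij}\ge C_2\tau$ for all $j>i$. By \eqref{zeta2}, we have $\Delta_{i+1,i}\le(C_1-C_2)\tau<0$. Thus Lemma~\ref{realization} applies. Finally,
\[
\norm{g_i}\ge\exp(\alpha i\tau)\ge1,\qquad\norm{g_i-p_i}\le2\beta\exp(\alpha i\tau)+(R+1)\sqrt\tau,
\]
and $\norm{p_M}/\norm{p_0}\to\exp(\alpha m)$ as $M\to\infty$. As $R$ does not depend on $M$, a large $M$ gives all the assertions.
\end{proof}

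\begin{Theorem}\label{theo igd}
There are absolute constants $c>0$ and $n_1\in\N$ such that
\[
\exp(cn)\le\Gamma_n^{\rm IGD}(\mu)\le50^{4n+1}\quad\text{for all }\;\mu>2\;\text{ and }\;n\ge n_1.
\]
The upper estimate holds for every $n$. Both estimates remain valid for the gradients of the Moreau envelope along GIPPM.
\end{Theorem}
\begin{proof}
Apply Proposition~\ref{codes} with $\beta=0$, $d=\lfloor(n-3)/(2n_0)\rfloor$, $m=d-1$, an orthonormal basis of $\R^d$, and $\varepsilon<1/\mu$. We obtain a run of Algorithm~\ref{igd} for a Moreau envelope, with $\varepsilon_k=\varepsilon$ and $i_k=0$ for all $k$. Letting $\varepsilon\downarrow0$ gives the lower estimate.

Conversely, take a run of Algorithm~\ref{igd} with $L=1$ and $\norm{p^1}=1$. It is a $\mu^{-1}$-run, and all of its errors are at most $\varepsilon_2<\norm{g^1}/\mu\le1/(\mu-1)<1$. Define $M$, $k_i$, and $q_i$ as in the proof of Theorem~\ref{theo upper}, with $B:=50$. We may assume that $m:=M-1\ge1$. For $i\ge1$ and $k_i\le k<N$, it follows from \eqref{levels} that $\norm{g^k}\ge B^i/3-1\ge B^i/4$. The tail starting at $k_i$ is therefore a $\nu_i$-run with $\nu_i:=4B^{-i}\le1/10$. Lemma~\ref{records} gives $\norm{u_i-q_i}\le5\nu_i$ and $\ip{u_i,q_j}\le4B^{i-j}$ for $j>i$. Hence
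\[
\sum_{1\le i<j}\ip{q_i,q_j}_+\le\sum_{1\le i<j}\big(20B^{-i}+4B^{i-j}\big)\le\frac{24}{49}<\frac12\quad\text{for each }\;j\le m.
\]
Let $G$ be the Gram matrix of $q_1,\ldots,q_m$. Its positive entries sum to at most $2m$, and the sum of all its entries is nonnegative. Thus $\sum G_{ij}^2\le\sum|G_{ij}|\le4m$. On the other hand, $G$ has trace $m$ and rank at most $n$, so $\sum G_{ij}^2\ge m^2/n$. We conclude that $m\le4n$ and $\norm{p^N}\le B^{4n+1}$.
\end{proof}

\begin{Remark}\label{rem codes}
Proposition~\ref{codes} has two further implications.
\begin{enumerate}[\bf(i)]
\item For $n\ge n_1$, we have $\Gamma_n(\nu)\ge\exp(cn)$ for every $\nu>0$, whereas $\Gamma_n(0)=1$. Thus the growth factor is discontinuous at $\nu=0$ in every sufficiently large fixed dimension.
\item Let $\mathcal{A}(d,s)$ be the largest number of unit vectors in $\R^d$ with pairwise inner products at most $s$. Taking $\beta=\nu/4$ and letting $\varepsilon\downarrow0$ gives
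\[
\ln\Gamma_{2n_0d+3}(\nu)\ge\alpha\big(\mathcal{A}(d,\nu^2/16)-1\big).
\]
For small $s$ and $d\to\infty$, the classical lower and upper estimates of $d^{-1}\ln\mathcal{A}(d,s)$ have the orders $s^2$ and $s^2\ln(1/s)$; see \cite{shannon} and \cite{kl}. Removing the logarithm from the upper estimate in \eqref{main} would therefore remove it from the Kabatiansky--Levenshtein estimate as well. We do not know whether this is possible.
\end{enumerate}
\end{Remark}

\subsection{Inexact Augmented Lagrangian Method}

Let $h\colon\R^n\to(-\infty,\infty]$ be proper, l.s.c., and convex, let $A\in\R^{m\times n}$ and $b\in\R^m$, and consider
\begin{equation}\tag{P}\label{primal}
{\rm minimize}\quad h(x)\quad\text{subject to }\;Ax=b.
\end{equation}
The augmented Lagrangian with parameter $\lambda>0$ and the dual function are
\[
\mathcal{L}_\lambda(x,y):=h(x)+\ip{y,Ax-b}+\frac\lambda2\norm{Ax-b}^2,\qquad d(y):=\inf_x\big\{h(x)+\ip{y,Ax-b}\big\}.
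\]
Write $r^k:=b-Ax^{k+1}$. The iterates of GIALM \cite[Algorithm~3]{kmt} satisfy, with $\nu=1/\mu$,
\begin{equation}\label{gialm}
y^{k+1}=y^k-\lambda r^k,\qquad\mathcal{L}_\lambda(x^{k+1},y^k)-\inf_x\mathcal{L}_\lambda(x,y^k)\le\frac{\lambda\nu^2}2\norm{r^k}^2.
\end{equation}
Suppose that $\sup d>-\infty$, and put $f:=e_\lambda(-d)$. By \cite[Proposition~4.6]{kmt} and its proof, we have $f(y)=-\inf_x\mathcal{L}_\lambda(x,y)$, and \eqref{gialm} implies that $\norm{r^k-\nabla f(y^k)}\le\nu\norm{r^k}$. So $\{y^k\}$ satisfies \eqref{run} with $g^k=r^k$ and $L=1/\lambda$.

The test in \eqref{gialm} contains more information than this, since it also makes $r^k$ an approximate subgradient of $f$; cf.\ \cite{dgn}. We exploit this by comparing the iterates with the midpoint of two of them, which is a variant of the last-iterate technique of Shamir and Zhang \cite{sz}. Augmented Lagrangian methods without dual solutions were studied by Andrews, Carpentier and Taylor \cite{act} under assumptions on a sequence of absolute errors. Here only the relative test \eqref{gialm} is imposed.

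\begin{Theorem}\label{theo alm}
Let $\sup d>-\infty$ and $0<\nu<1/2$, and let \eqref{gialm} hold for all $k\in\N$. Put $\kappa:=2(1+\nu^2)/(1-2\nu)$. Then we have the following:
\begin{enumerate}[\bf(i)]
\item For all $i\le k$,
\[
\norm{r^k}^2\le\kappa^3\,\frac{f(y^i)-f(y^{k+1})}{\lambda(k+1-i)}\qquad\text{and}\qquad\norm{r^k}\le2\kappa^2\norm{r^i}.
\]
\item Assume in addition that $\sup d<\infty$, which holds if $h$ is finite at some feasible point. Then $\norm{Ax^k-b}=o(k^{-1/2})$ and $h(x^k)\to\sup d$. All accumulation points of $\{x^k\}$ solve \eqref{primal}, whether or not $\{y^k\}$ is bounded.
\end{enumerate}
\end{Theorem}
\begin{proof}
Write $f_l:=f(y^l)$. Since $f(y)\ge-\mathcal{L}_\lambda(x^{l+1},y)$ for every $y$, it follows from \eqref{gialm} and \eqref{descent} that
\begin{equation}\label{fejer}
\begin{split}
f_l-f(y)&\le\ip{r^l,y^l-y}+\frac{\lambda\nu^2}2\norm{r^l}^2
=\frac{\norm{y^l-y}^2-\norm{y^{l+1}-y}^2}{2\lambda}+\frac{\lambda(1+\nu^2)}2\norm{r^l}^2\\
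&\le\frac{\norm{y^l-y}^2-\norm{y^{l+1}-y}^2}{2\lambda}+\frac\kappa2(f_l-f_{l+1}).
\end{split}
\end{equation}
Note also that $\kappa>2$ and, by \eqref{descent},
\begin{equation}\label{alm descent}
\lambda\norm{r^l}^2\le\kappa(f_l-f_{l+1}).
\end{equation}

Fix $k$. For $1\le t\le k$, put $F_t:=f_{k+1-t}-f_{k+1}$ and $S_t:=F_1+\cdots+F_t$. Let $i:=k+1-t$, and sum \eqref{fejer} over $l=i,\ldots,k$ with $y:=\frac12(y^i+y^{k+1})$. The distance terms cancel completely, while $f(y)\le f_{k+1}+\frac12F_t$ by convexity. This gives
\[
S_t\le\frac{t+\kappa}2F_t.
\]
For $t\ge2$, substituting $F_t=S_t-S_{t-1}$ yields $(t+\kappa)S_{t-1}\le(t+\kappa-2)S_t$. Hence $S_t/[(t+\kappa)(t+\kappa-1)]$ is nondecreasing in $t$, and therefore
\[
\frac{F_1}{\kappa(\kappa+1)}\le\frac{S_t}{(t+\kappa)(t+\kappa-1)}\le\frac{F_t}{2t}.
\]
Thus $F_1\le\kappa^2F_t/t$, and \eqref{alm descent} gives the first estimate in (i). Next, convexity, the Cauchy--Schwarz inequality, and \eqref{alm descent} imply that
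\[
F_t^2\le\norm{\nabla f(y^i)}^2\norm{y^i-y^{k+1}}^2\le4\norm{r^i}^2\lambda^2t\sum_{l=i}^k\norm{r^l}^2\le4\kappa\lambda t\norm{r^i}^2F_t.
\]
So $F_t/(\lambda t)\le4\kappa\norm{r^i}^2$, and the second estimate in (i) follows from the first one.

To prove (ii), observe that $\inf f=-\sup d$ is finite, so the nonincreasing sequence $\{f_k\}$ converges. By \eqref{fejer}, the sums $\sum_{l\le k}(f_l-f(y))$ are bounded above for each $y$. Hence $f_k\to\inf f$. Taking $i=\lceil k/2\rceil$ in (i), we get $\norm{r^k}=o(k^{-1/2})$.

By \eqref{alm descent}, the series $\sum\norm{r^l}^2$ converges. For any fixed $j$ and all $k>j$,
\[
\norm{y^k}\le\norm{y^j}+\lambda\sqrt k\Big(\sum_{l\ge j}\norm{r^l}^2\Big)^{1/2},
\]
which shows that $\norm{y^k}=o(k^{1/2})$. Consequently $\ip{y^k,r^k}\to0$, and \eqref{gialm} gives
\[
h(x^{k+1})=\mathcal{L}_\lambda(x^{k+1},y^k)+\ip{y^k,r^k}-\frac\lambda2\norm{r^k}^2=-f_k+o(1)\to\sup d.
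\]
If $\bar x$ is an accumulation point of $\{x^k\}$, then $A\bar x=b$, and $h(\bar x)\le\sup d$ by lower semicontinuity. Weak duality now shows that $\bar x$ solves \eqref{primal}.
\end{proof}

\end{document}
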